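# One Round Suffices: A Short Proof and a Correction of the Active Distillation Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the main theorem of Hoang et al. on the Active Distillation Machine (AID), which bounds how often a distilled surrogate disagrees with a black-box model. The theorem is false as printed, so its literal statement cannot be proved. Its proof takes for granted that a loss bound at the queried inputs transfers to unseen inputs. We establish three results. (1) Given one such transfer, where the original proof uses one per round, the full disagreement bound follows by integrating a single pointwise inequality. The constant improves and one assumption is removed. (2) Without the transfer, the bound can fail with probability one, even when the surrogate is fitted exactly. (3) For a finite family of surrogates, the same bound follows from the training loss, with a corrected threshold and query budget. All proofs are elementary.

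## KEYWORDS

model distillation, active learning, query complexity

## 1 INTRODUCTION

A hospital that replaces a remote black-box predictor with a transparent local model needs to know how often the two will disagree. Each query costs money and exposes a patient record, so it also needs to know how many queries suffice. Hoang, Hong, Xiao, Low and Sun [8, Theorem 3] address both questions. For training loss $\epsilon$ and black-box margin $\gamma$, they state that a budget independent of the input dimension gives a disagreement rate of at most

$$\eta \triangleq \frac{\epsilon}{3}\left(1+\frac1{\gamma^2}\right).$$

Their argument has two limitations.

1. **Long Derivation.** It uses four lemmas and a passive-learning theorem. It bounds a divergence through a reverse Pinsker inequality, derives a contraction, iterates it under a union bound, and solves for the number of rounds.
2. **Unstated Premise.** In each round, it applies Hoeffding's inequality to the losses of a surrogate on its own training points, as if they were losses on fresh points.

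We address these with the following contributions.

1. **A One-Round Proof (Section 4.1).** We state the premise explicitly and show that one use of it already gives the bound $\eta$. No iteration is needed.
2. **A Guarantee from the Training Loss (Section 4.2).** For a finite family of surrogates, we prove the bound $\eta$ without the premise, under a different budget.
3. **A Counterexample (Section 5).** The premise does not follow from the stated assumptions of [8], and neither does the theorem. Both of our positive results therefore amend the printed statement, as any correct result must.

## 2 RELATED WORKS

**Model distillation.** The closest work is [8], and we know of no other proof or correction of its theorem. We follow the numbering of the manuscript whose appendix is Section 7. Passing from divergence to disagreement through the inequalities of Pinsker and Markov is already part of [8], and is an instance of the usual comparison between a smooth loss and classification error [2]. Our upper bound on the divergence is the classical quadratic bound for the logistic likelihood [5]. What we add is that these bounds, with the right constants, make the recursion unnecessary. Boix-Adserà [6] develops a general theory of distillation in which the source model is given to the learner.

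**Active learning.** Sampling from the current error region is the random-counterexample model of Angluin and Dohrn [1], in which Bhatia [3] analyzes arbitrary consistent learners. Głuch and Urbanke [7] describe repeated halving of the error region as an idealized argument, and use boosting because errors can reappear elsewhere. The nesting assumption of [8] excludes such reappearance. Our Theorem 2 combines that halving argument with the union bound of Blumer et al. [4]. Our counterexample adapts the standard memorization example to AID.

## 3 METHOD

### 3.1 Definitions and Notations

Inputs follow a distribution $\mathcal P$, and $\Phi(z)=1/(1+e^{-z})$. We fix a target disease $i$ and omit its index where possible. Logarithms are natural unless marked otherwise.

**Definition 1 (Black Box).** The black box assigns probability $\Phi(f(\mathbf x))$ to the disease. Its margin is $\gamma=\inf_{\mathbf x,i}|2\Phi(f^{(i)}(\mathbf x))-1|$, and we assume $0<\gamma<1$. The smallest probability it assigns to any label at any query is $\nu$.

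**Definition 2 (Losses).** Let $g_q$ be the surrogate's logit after queries $\mathbf x_1,\dots,\mathbf x_q$. Its squared error, divergence and training loss are

$$\Delta_q=(f-g_q)^2,\qquad K_q=\mathrm{kl}\big(\Phi(g_q),\Phi(f)\big),\qquad \mathcal G_q=\sum_{t\le q}\sum_i\Delta_q^{(i)}(\mathbf x_t),$$

where $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Definition 3 (Regions).** The error set, and the disagreement region at threshold $\zeta$, are

$$\mathbf E_q=\{\mathbf x: f(\mathbf x)g_q(\mathbf x)\le0\},\qquad \mathbf H_q=\{\mathbf x:K_q(\mathbf x)>\zeta\}.$$

Ties count as errors, so our upper bounds cover every tie-breaking rule.

### 3.2 The AID Framework

**Module I. Surrogate.** AID minimizes $\mathcal G_q$ over logits of the form

$$g^{(i)}(\mathbf x)=\langle\boldsymbol\alpha,\ \mathbf b_i\circ\mathrm{softmax}(\mathbf w\mathbf x)\circ\mathbf x\rangle. \tag{1}$$

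Here $\circ$ is the entrywise product, $\boldsymbol\alpha\in\mathbb R^m$, $\mathbf w\in\mathbb R^{m\times m}$, and each mask $\mathbf b_i\in\{0,1\}^m$ has at most $\ell$ ones. Only our counterexample uses this form.

**Module II. Queries.** The analysis in [8] sets $\zeta=\gamma^2$, takes $\epsilon$ to be the training loss, and assumes:

- **(A1)** Given the past, $\mathbf x_{q+1}$ is drawn from $\mathcal P(\cdot\mid\mathbf H_q)$.
- **(A2)** $\mathbf H_{q+1}\subseteq\mathbf H_q$ at every step.
- **(A3)** $\epsilon\le\nu$.

**The Claim ([8, Theorem 3]).** For $\delta\in(0,1)$, put

$$r=\frac{\log\eta}{\log\big(\epsilon(1+\gamma)/(3\gamma^2)\big)},\qquad q^*=\frac r{2\gamma^2}\log\frac{2r}\delta,\qquad k=\frac1{2\gamma^4}\log\frac2\delta .$$

Then $\mathcal P(\mathbf E_{q^*})\le\eta$ with probability at least $1-\delta$, and $q^*$ is smaller than the passive budget $k$.

## 4 THEORETICAL ANALYSIS

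The Claim raises two questions: (**Q1**) what is needed to reach the bound $\eta$ once the premise of [8] is granted; and (**Q2**) what holds without that premise? Sections 4.1 and 4.2 answer them in turn.

### 4.1 One-Round Distillation Analysis

Both answers rest on a pointwise comparison, proved in Section 7.1.

**Lemma 1.** At every input, $K_q\le\Delta_q/8$. On $\mathbf E_q$, we have $K_q>\gamma^2/2$.

In particular, if $\mathcal G_q\le\epsilon$, the divergence is at most $\epsilon/8$ at every query. The premise says that this bound nearly survives, on average, at unseen inputs.

**Definition 4 (Transfer).** The fit *transfers* at step $q$ if some set $S\supseteq\mathbf E_q$ of positive probability satisfies

$$\mathbb E_{\mathcal P}[K_q\mid S]\le(1+\gamma)\,\frac\epsilon8. \tag{T}$$

This is the inference made in [8, Section 7.3 and Eq. (33)]. From a bound $B$ on the divergence at $\lambda$ queries, the authors infer that, with probability at least $1-\delta$, its mean over the sampled region is at most

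$$B\Big(1+\sqrt{\log(2/\delta)/(2\lambda)}\Big). \tag{2}$$

They choose $\lambda$ to make the square root equal to $\gamma$. Their sampled region is an earlier $\mathbf H_s$, which they assert contains $\mathbf E_q$. Condition (T) is this inference with $S=\mathbf H_s$ and $B=\epsilon/8$. We replace their value of $B$ because its derivation treats a squared error as an unsquared one [8, Eqs. (9) and (14)].

We can now answer **Q1**.

**Theorem 1.** Whenever the fit transfers at step $q$,

$$\mathcal P(\mathbf E_q)\ \le\ \frac{(1+\gamma)\epsilon}{4\gamma^2}\ \le\ \frac\epsilon3\left(1+\frac1{\gamma^2}\right).$$

In particular, if it transfers at $q^*$ with probability at least $1-\delta$, then $\mathcal P(\mathbf E_{q^*})\le\eta$ with probability at least $1-\delta$.

The proof is one integration (Section 7.2). It covers all $\epsilon$ and $\gamma$, and does not use (A3).

**Discussion.** The original proof invokes (2) in each of $r$ rounds, whereas Theorem 1 needs it once. In the accounting of [8], one round costs

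$$\frac1{2\gamma^2}\log\frac2\delta=\gamma^2k<k$$

queries, which gives the intended saving for all parameters. The printed inequality $q^*<k$ does not always hold, since $r\to\infty$ as $\epsilon\uparrow3\gamma^2/(1+\gamma)$.

Condition (T) is a hypothesis, and we do not assert that (2) is valid for a fitted surrogate. It does hold if $\epsilon$ is read as a bound on the *population* error $\mathbb E_{\mathcal P}[\Delta_q]$. Under that reading, integrating $4\gamma^2\mathbf 1_{\mathbf E_q}\le\Delta_q$ gives $\mathcal P(\mathbf E_q)\le\epsilon/(4\gamma^2)$, however the queries were chosen.

### 4.2 Active Distillation Analysis

To answer **Q2**, we first correct the threshold. With $\zeta=\gamma^2$, the inclusion $\mathbf E_q\subseteq\mathbf H_q$ asserted in [8, Lemma 3] can fail. For example, take $\gamma=1/3$, black-box probability $2/3$, and surrogate probability just below $1/2$. The predictions differ, but the divergence is close to $\frac12\log\frac98<\frac19$. With $\zeta=\gamma^2/2$, the inclusion follows from Lemma 1.

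If $\mathcal P(\mathbf H_q)=0$ at some step, we stop querying and keep the current surrogate.

**Theorem 2.** Set $\zeta=\gamma^2/2$, and fix $\delta\in(0,1)$ and $\epsilon>0$ with $\eta<1$. Assume (A1), (A2), and $\mathcal G_q\le\epsilon$ throughout the run. Suppose that all regions $\mathbf H_q$ belong to a fixed family of $N$ sets. Put

$$R=\lceil\log_2(1/\eta)\rceil,\qquad \lambda=\lceil\log_2(NR/\delta)\rceil .$$

Then, with probability at least $1-\delta$, we have $\mathcal P(\mathbf E_q)\le\eta$ at every step $q\ge R\lambda$.

The proof is in Section 7.3 and does not use (T). The excluded case $\eta\ge1$ is trivial. A finite family always exists for binary inputs, and parameters stored in $b$ bits give $N\le2^b$. Under the hypotheses of Theorem 2, the printed budget $q^*$ suffices whenever $q^*\ge R\lambda$.

## 5 COUNTEREXAMPLE

### 5.1 Setting

**Data.** Let $\ell=1000$ and $m>\ell$. Let $\mathcal P$ be uniform on the standard basis vectors $\mathbf u_1,\dots,\mathbf u_\ell$ of $\mathbb R^m$.

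**Black Box.** Put $L=\log2$ and $\tau=\sqrt{5/1728}$. There are two diseases, with constant logits $f^{(1)}=L$ and $f^{(2)}=L+2\tau$.

**Surrogate.** In (1), let $\mathbf w=0$ and let both masks select the first $\ell$ coordinates. Set $\alpha_j=m(L+\tau)$ if $\mathbf u_j$ has been queried, and $\alpha_j=-mL$ otherwise.

**Queries.** Sample according to (A1) with $\zeta=\gamma^2$, and take $\delta=4e^{-4}$.

### 5.2 Results

**Proposition 1.** The surrogate above globally minimizes $\mathcal G_q$ at every step. After 36 queries, (A1)–(A3) hold and

$$\gamma=\tfrac13,\qquad \epsilon=\mathcal G_{36}=\tfrac5{24},\qquad r=2,\qquad q^*=36<k,\qquad \eta=\tfrac{25}{36}.$$

Nevertheless, $\mathcal P(\mathbf E_{36})=0.964>\eta$ on every run. The same holds with $\zeta=\gamma^2/2$.

Section 7.4 verifies these statements. The failure occurs because each query determines only one coordinate of $\boldsymbol\alpha$, while $q^*$ does not depend on the number of coordinates.

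## 6 CONCLUSION

Given the transfer step on which its original proof relies, the AID disagreement bound follows from one pointwise comparison and one integration. Without that step, the printed theorem is false. A guarantee from the training loss is recovered by halving the divergence threshold and letting the budget depend on the size of the surrogate family.

## 7 APPENDIX

### 7.1 Proof of Lemma 1

Let $F(z)=\log(1+e^z)$, so that $F'=\Phi$ and $F''=\Phi(1-\Phi)\le1/4$. Expanding the definition of $K_q$ and applying Taylor's theorem gives

$$K_q=F(f)-F(g_q)-F'(g_q)(f-g_q)\le\tfrac18(f-g_q)^2 .$$

For distinct $a,b\in(0,1)$, we have Pinsker's inequality in its strict form,

$$\mathrm{kl}(a,b)=\int_a^b\frac{u-a}{u(1-u)}\,du>2(a-b)^2, \tag{3}$$

since $u(1-u)<1/4$ for $u\neq1/2$. On $\mathbf E_q$, the point $1/2$ lies between $\Phi(g_q)$ and $\Phi(f)$, and $|\Phi(f)-1/2|\ge\gamma/2$. Hence (3) gives $K_q>\gamma^2/2$. ∎

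### 7.2 Proof of Theorem 1

By Lemma 1, the inclusion $\mathbf E_q\subseteq S$, and (T),

$$\frac{\gamma^2}2\,\mathcal P(\mathbf E_q)\ \le\ \mathbb E_{\mathcal P}[K_q\mathbf 1_S]\ \le\ (1+\gamma)\frac\epsilon8 .$$

This is the first inequality of the theorem. The second holds because

$$4(1+\gamma^2)-3(1+\gamma)=(1-2\gamma)^2+\gamma>0.\qquad∎$$

### 7.3 Proof of Theorem 2

Since $\eta<1$, we have $\epsilon<3\gamma^2$. Lemma 1 then gives $K_{t+1}(\mathbf x_{t+1})\le\epsilon/8<\zeta$. Thus every query satisfies $\mathbf x_{t+1}\notin\mathbf H_{t+1}$.

Condition on the history up to step $s$, and fix a set $A$ in the family with $\mathcal P(A)>\mathcal P(\mathbf H_s)/2$. If $\mathbf H_{s+\lambda}=A$, then (A2) gives $A\subseteq\mathbf H_{t+1}\subseteq\mathbf H_t$ for $s\le t<s+\lambda$. All $\lambda$ of these queries are therefore made, and all of them miss $A$.

Given any history up to step $t\ge s$ with $A\subseteq\mathbf H_t$, assumption (A1) shows that the next query misses $A$ with probability

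$$1-\frac{\mathcal P(A)}{\mathcal P(\mathbf H_t)}\le1-\frac{\mathcal P(A)}{\mathcal P(\mathbf H_s)}<\frac12 .$$

Hence $\mathbf H_{s+\lambda}=A$ has conditional probability at most $2^{-\lambda}$.

Take a union bound over the at most $N$ sets $A$ and over $s=0,\lambda,\dots,(R-1)\lambda$. Except with probability at most $NR2^{-\lambda}\le\delta$, each block of $\lambda$ steps at least halves the mass of the region. In that event, Lemma 1 and (A2) give, for every $q\ge R\lambda$,

$$\mathcal P(\mathbf E_q)\le\mathcal P(\mathbf H_q)\le2^{-R}\le\eta.\qquad∎$$

### 7.4 Proof of Proposition 1

**Regions.** Since $\Phi(L)=2/3$, the margin is $\gamma=1/3$. Since $\mathbf w=0$, both surrogate logits at $\mathbf u_j$ equal $\alpha_j/m$.

At a queried input, both predictions agree with the black box, and Lemma 1 bounds both divergences by $\tau^2/8<\gamma^2/2$. At an unqueried input, both predictions disagree. The divergence there is $\mathrm{kl}(\frac13,\frac23)=\frac13\log2>\gamma^2$ for the first disease, and it is larger for the second by the integral in (3).

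For either disease and either threshold, $\mathbf H_q=\mathbf E_q$ is therefore the set of unqueried inputs. So (A2) holds, the queries are distinct, and $\mathcal P(\mathbf E_{36})=1-36/1000$.

**Optimality.** Each query contributes $2\tau^2$ to the training loss. For arbitrary parameters in (1), the two logits at $\mathbf u_j$ are $b_1^{(j)}c$ and $b_2^{(j)}c$ for a common number $c$. If either mask entry is zero, the loss at $\mathbf u_j$ is at least $L^2>2\tau^2$. Otherwise it equals

$$(c-L)^2+(c-L-2\tau)^2\ge2\tau^2 .$$

The surrogate is thus a global minimizer, and $\epsilon=72\tau^2=5/24$.

**Parameters.** Since $e^{2\tau}<3/2$, we have $\nu=1/(1+2e^{2\tau})>1/4>\epsilon$, which gives (A3). Also $\epsilon(1+\gamma)/(3\gamma^2)=5/6$ and $\eta=25/36$, so $r=2$. Finally,

$$q^*=9\log(4/\delta)=36,\qquad k=\tfrac{81}2(4-\log2)>36.\qquad∎$$
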